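# Model-Free Steering of Analytic Quantum Decision Systems: Logarithmically Many Wrong Decisions under Nonresonant Random Timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine sends messages to a human whose preferences follow a Lindblad equation, and wants one target action to be chosen. How many wrong decisions must occur if the machine does not know the model? We consider finite-dimensional models that depend analytically on a message in $[-1,1]^p$. Decisions are projective measurements, separated by unobserved i.i.d. intervals with an exponential moment. Suppose that the interval law is *nonresonant*, as are laws with a density and integer laws with two consecutive values. We construct one controller, depending only on $p$, that almost surely incurs $O(\log n)$ wrong decisions in $n$ rounds on every decision maker that an informed controller could steer. The order $\log n$ cannot be improved. For every resonant law, including a fixed schedule, each controller incurs at least order $(\log n)^{p+1}$ along a subsequence on some steerable decision maker. The main tool is a stochastic Lyapunov method of independent interest, which locates degenerate zeros of analytic functions at a geometric rate from very noisy observations.

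## I. Introduction

Open quantum systems are used in mathematical psychology to describe preferences that oscillate and that are changed by the act of choosing [2], [3]. Snow, Jain and Krishnamurthy [1] posed the associated control problem: guide such a decision maker to a target action by feedback. Their controller requires the exact model and non-demolition dynamics at zero input, and their random interaction interval is drawn only once. They leave open unknown parameters, rates of convergence, and intervals that keep varying at random.

This paper treats these three issues together: *Can a machine that knows nothing about the decision maker steer whenever an informed machine could, and how many wrong decisions does its ignorance cost?*

### A. Decision Making Context

In round $k$ the machine sends a message $u_k$. The psychological state evolves under the corresponding Lindbladian for a random time $T_k$, after which the human chooses an action $a_k$. We call the round a *hit* if $a_k$ is the target action and a *miss* otherwise. The number of misses in the first $n$ rounds is $M_n$.

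The machine works with a single trajectory and cannot reset the human. It does not know the dimension, the Lindbladians, the initial state or the law of the intervals.

*Example.* A reminder device adjusts the tone and strength of its prompts so that a new user takes a medication. Here $T_k$ is the deliberation time and $M_n$ counts the missed doses.

### B. Main Results and Organization

A decision maker is *steerable* if a controller that knows the model can make the number of misses almost surely finite from every initial state. The interval law is *resonant* if it is supported on a progression $t_0+b\mathbb Z$ with $2t_0\notin b\mathbb Z$. The standing assumptions are analytic dependence on the message, projective decisions, and unobserved i.i.d. intervals with an exponential moment.

1. Sec. II shows that under nonresonant timing a steerable decision maker can be held at the target by constant messages (Theorem 1).
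2. Sec. III gives the main results. Under nonresonant timing, one controller achieves $M_n=O(\log n)$ almost surely on every steerable decision maker (Theorem 2). No controller achieves $o(\log n)$ on all of them, and under resonant timing none achieves $o((\log n)^{p+1})$ (Theorem 3). Thus logarithmic model-free steering is possible exactly for the nonresonant laws.
3. Sec. IV proves the search theorem behind the controller (Theorem 4). It rests on a Lyapunov function for tuples of messages which, once large, can always be increased by a move of bounded size (Theorem 5).

No non-demolition, identifiability, irreducibility or nondegeneracy assumption is made.

### C. Literature Review

The controller in [1] adapts the non-demolition feedback of Amini et al. [4]. Later work stabilizes invariant subspaces of more general measurements under an identifiability assumption [5], and removes the state filter in a class of cooling problems [6]. Ying and Ying [7] characterize almost sure reachability by invariant subspaces, and Li, Yu and Ying [8] prove a related zero-one law. Our preliminary Lemma 1 follows their ideas. The effect of random probing times on quantum first detection is studied in [9].

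The closest learning results give polylogarithmic regret for measuring fresh copies of a pure state [10], and logarithmic regret for compensating an unknown frequency of a known generator in the absence of decoherence [11]. In both, the system is prepared anew in every round. Our $\log n$ lower bound is of the same kind as the one in [10]. Episodic learning with hidden quantum memory is treated in [12]. Theorem 2 needs neither resets nor a known parametric family.

In optimization, geometric convergence under multiplicative noise is known for spherical objectives [13], and nearly geometric convergence with gradients is known under quartic growth [14]. Theorem 4 allows arbitrary analytic degeneracy. Three ingredients are borrowed. Running countably many candidates goes back to Levin [15] and, in adaptive control, to Mårtensson [16]. Our balanced tuples resemble well-poised interpolation sets [17]. The limiting one-parameter group in the proof of Theorem 5 is a construction of Peterzil and Steinhorn [18].

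### Notation

1. A state is a positive semidefinite matrix of trace one, and $\operatorname{supp}\rho$ is its range.
2. $\Pi_{\mathcal S}$ is the orthogonal projector onto a subspace $\mathcal S$.
3. $c$ and $C$ are positive constants that may change from line to line.

## II. Quantum Model for Repeated Human Decisions

This section defines the model, characterizes steerability, and shows how random timing simplifies it.

### A. Lindbladian Model with Random Interaction Intervals

The model has the following ingredients.

1. The space $\mathbb C^d$ and finitely many actions $a$, represented by orthogonal projectors $P_a$ that sum to $I$. The target is $a^*$, and $P=P_{a^*}$.
2. For each message $u\in U=[-1,1]^p$, a Lindbladian
$$\mathcal L_u\rho=K_u\rho+\rho K_u^\dagger+\sum_jJ_{u,j}\rho J_{u,j}^\dagger,\qquad K_u=-iH_u-\tfrac12\sum_jJ_{u,j}^\dagger J_{u,j},$$
with $H_u$ Hermitian. The map $u\mapsto\mathcal L_u$ extends real-analytically to a neighborhood of $U$.
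3. I.i.d. intervals $T_k>0$ with law $\nu$, where $\int e^{\epsilon t}\,d\nu(t)<\infty$ for some $\epsilon>0$.
4. The decision maps
$$\Phi_{u,a}(\rho)=\int P_a\,e^{t\mathcal L_u}(\rho)\,P_a\,d\nu(t),\qquad \Phi_u:=\Phi_{u,a^*}.$$
In state $\rho$, message $u$ produces action $a$ with probability $\operatorname{Tr}\Phi_{u,a}(\rho)$. The new state is $\Phi_{u,a}(\rho)$, normalized.
5. A controller, which chooses $u_k$ measurably from $a_1,\dots,a_{k-1}$ and independent private randomness. It does not observe the intervals.

The generators in [1] have this form when their control functions are analytic and the recommender input is held fixed. We use the exact semigroup in place of an Euler step.

Each $\Phi_{u,a}$ is analytic in $u$. Indeed, $e^{t\mathcal L_u}$ contracts the trace norm, so $\|e^{t\mathcal L_z}\|\le e^{t\|\mathcal L_z-\mathcal L_u\|}$ for complex $z$ near $u$, and the exponential moment applies.

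**Definition 1.** The law $\nu$ is *resonant* if $\operatorname{supp}\nu\subseteq t_0+b\mathbb Z$ for some $t_0,b>0$ with $2t_0\notin b\mathbb Z$. Otherwise it is *nonresonant*.

A fixed interval $t_0$ is resonant, with $b=3t_0$. The supports $\{1,2\}$ and $\{1,3\}$ are nonresonant, while $\{1,4\}$ is resonant.

Let $\Gamma$ be the closed additive group generated by the differences of points of $\operatorname{supp}\nu$. It is $\{0\}$, $b\mathbb Z$ or $\mathbb R$. Hence $\nu$ is nonresonant exactly when
$$2t\in\Gamma\quad\text{for all }t\in\operatorname{supp}\nu. \tag{1}$$

### B. Steerability

A subspace $\mathcal N$ is *invariant* if every $\Phi_{u,a}$ maps states supported on $\mathcal N$ to operators supported on $\mathcal N$. A unit vector $\psi$ is *safe* for an infinite message sequence if, starting from $\psi$, that sequence produces only hits with probability one.

We use two elementary facts. First, under a given controller, the probability of an event is $\operatorname{Tr}(E\rho)$ for some $0\le E\le I$, where $\rho$ is the starting state. If the event is certain from a set of unit vectors spanning $\mathcal S$, then $E$ fixes those vectors, so
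$$E\ge\Pi_{\mathcal S}. \tag{2}$$

Second, let $\Psi=2^{-p}\int_U\sum_a\Phi_{u,a}\,du$ be the effect of a uniformly random message whose outcome is ignored. Put
$$\mathcal X(\rho)=2^{-d-1}\sum_{l=0}^{d}\Psi^l(\rho).$$
The supports of the partial sums increase, and stay constant once two consecutive ones agree. Thus $\operatorname{supp}\mathcal X(\rho)$ is preserved by $\Psi$. By positivity and continuity in $u$, **$\operatorname{supp}\mathcal X(\rho)$ is a nonzero invariant subspace**.

**Lemma 1.** *A decision maker is steerable if and only if every nonzero invariant subspace contains a vector that is safe for some sequence. If this fails, there is an initial state from which every controller has $\liminf M_n/n>0$ almost surely.*

*Proof.* Suppose the condition holds. Choose safe vectors $\psi_1,\dots,\psi_m$ that span all safe vectors, and a sequence for each. Since $\operatorname{supp}\mathcal X(\rho)$ contains a safe vector, $\sum_i\langle\psi_i|\mathcal X(\rho)|\psi_i\rangle>0$. By compactness this sum is bounded below uniformly in $\rho$.

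The controller makes repeated attempts. In each it sends $l$ random messages, with $l$ uniform on $\{0,\dots,d\}$, and then follows a randomly chosen one of the $m$ sequences until a miss. The averaged state after the random messages dominates $\mathcal X(\rho)$. By (2), each attempt lasts forever with conditional probability at least $c>0$. Hence there are finitely many misses.

Conversely, let $\mathcal N\ne0$ be invariant with no safe vector. Consider the pairs consisting of a unit vector of $\mathcal N$ and a sequence in $U^{\mathbb N}$ for which the first $m$ rounds are certainly hits. These form decreasing compact sets with empty intersection, so one of them is empty. For that $m$, compactness bounds the probability of $m$ consecutive hits by $1-c$, for all messages and all states on $\mathcal N$.

This bound also holds under feedback, because the messages along the all-hit branch are fixed once the private randomness is fixed. So each block of $m$ rounds contains a miss with conditional probability at least $c$. The martingale strong law finishes the proof. ∎

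### C. Constant Messages Suffice under Nonresonant Timing

**Theorem 1.** *Let $\nu$ be nonresonant. A decision maker is steerable if and only if every nonzero invariant subspace contains a vector that is safe for a constant sequence $u,u,\dots$.*

*Proof.* By Lemma 1, it suffices to start from a vector $\psi\in\mathcal N$ that is safe for $u_1,u_2,\dots$, where $\mathcal N$ is invariant, and to find a vector of $\mathcal N$ that is safe for a constant sequence.

Let $\mathcal S_k\subseteq\mathcal N$ be the support of the state after $k$ rounds. Hits are certain, so the measurement does not change the averaged state. By continuity in $t$, the map $e^{t\mathcal L_{u_k}}$ sends states on $\mathcal S_{k-1}$ to states on $\mathcal S_k$ for every $t\in\operatorname{supp}\nu$.

The Dyson expansion writes $e^{t\mathcal L}(\rho)$ as a sum of integrals of the positive terms $F\rho F^\dagger$, where
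$$F=e^{(t-s_m)K}J_{j_m}\cdots e^{(s_2-s_1)K}J_{j_1}e^{s_1K},\qquad 0\le s_1\le\dots\le s_m\le t. \tag{3}$$
The term with $m=0$ gives $e^{tK_{u_k}}\mathcal S_{k-1}\subseteq\mathcal S_k$. So $\dim\mathcal S_k$ is nondecreasing.

Choose $k\ge2$ with $\dim\mathcal S_{k-1}=\dim\mathcal S_k$. Write $\mathcal S=\mathcal S_{k-1}$, $\mathcal S'=\mathcal S_k$ and $u=u_k$, and drop the subscript $u$. Both subspaces lie in the range of $P$, and
$$e^{tK}\mathcal S=\mathcal S'\qquad(t\in\operatorname{supp}\nu).$$
The closed group $\{s:e^{sK}\mathcal S=\mathcal S\}$ therefore contains $\Gamma$. By (1),
$$e^{tK}\mathcal S'=e^{2tK}\mathcal S=\mathcal S\qquad(t\in\operatorname{supp}\nu).$$

Now fix $t>0$ in $\operatorname{supp}\nu$. The terms of (3) with $m=1$ give $e^{-sK}J_je^{sK}\mathcal S\subseteq\mathcal S$ for $0\le s\le t$. By analyticity this holds for all real $s$. Hence, for any $t\ge0$ and $s\in\mathbb R$, every operator (3) maps $e^{sK}\mathcal S$ into $e^{(s+t)K}\mathcal S$.

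Under the constant message $u$, a state on $\mathcal S$ thus alternates between $\mathcal S'$ and $\mathcal S$ at the decision times. It never produces a miss. ∎

## III. Machine Control of an Unknown Decision Maker

By Theorem 1 the machine needs to find just one good message. Its evidence is how long a message can be repeated before a miss occurs. Such a repetition costs one miss, however long it lasts.

### A. Machine Control

A *routine* is a deterministic rule that proposes a query $u\in U$ as a function of the answers to its earlier queries. Theorem 4 in Sec. IV provides a countable family of routines that depends only on $p$. List them as $\mathcal R_1,\mathcal R_2,\dots$ so that each occurs infinitely often. *Slot* $s$ runs its own copy of $\mathcal R_s$.

The controller performs trials $J=1,2,\dots$ as follows.

1. Assign the trial to the slot $s$ for which $J/2^{s-1}$ is an odd integer.
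2. *Explore.* Draw $l\ge0$ with $\mathbb P(l=j)=2^{-j-1}$. Send $\min(l,s)$ independent uniform messages and ignore the decisions.
3. *Hold.* Repeat the next query of slot $s$ until a miss occurs. Give the slot the number $Y$ of repetitions as its answer.

A trial in slot $s$ has at most $s+1$ misses. The slot numbers of the first $J$ trials sum to $\sum_{i\ge0}\lfloor J/2^i\rfloor\le2J$. Hence
$$\text{the first }J\text{ trials contain at most }3J\text{ misses.} \tag{4}$$

*Discussion.* By (4), it is enough that the holds of one slot grow geometrically. The difficulty is that the miss rate can be any nonnegative analytic function, such as $(u_2-\sin u_1)^2+(u_1-\theta)^{100}$, or even a quotient of such functions. The good message may lie at the bottom of an extremely narrow, curved and unknown valley.

### B. Main Result 1. Logarithmically Many Wrong Decisions

**Theorem 2.** *Let $\nu$ be nonresonant. For every steerable decision maker as in Sec. II-A and every initial state, the controller above satisfies*
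$$\limsup_{n\to\infty}\frac{M_n}{\log n}<\infty\qquad\text{almost surely.}$$

*Remark.* By Lemma 1, steerability is necessary even for $M_n=o(n)$ from every initial state. The limit superior may depend on the model and on the sample path.

*Proof.* Let $\mathcal E$ be the stated event. It occurs if some hold never ends. We will twice use Lévy's zero-one law: the conditional probability of $\mathcal E$ given the past converges almost surely to the indicator of $\mathcal E$.

First suppose that at some moment, whatever the controller has stored, the state is supported on a minimal nonzero invariant subspace $\mathcal N$. It then stays on $\mathcal N$. Lemma 2, given after this proof, shows that the answers in every slot $s\ge d$ satisfy the hypotheses of Theorem 4, with a function $\tau$ and a constant $\gamma$ that do not depend on $s$. If a hold never ends, we complete the list of answers with the fictitious values $Y=\tau(u)$.

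Take the routine that Theorem 4 provides for $\tau$ and $\gamma$. At the start of any trial there is an unused slot $s\ge d$ that runs it. With conditional probability at least $1/2$, the largest of the first $j$ answers in this slot is at least $ce^{cj}$ for every $j$. In that case the slot completes at most $c^{-1}\log(n/c)$ trials by round $n$. It receives every $2^s$-th trial, so (4) gives
$$M_n\le3\cdot2^s\bigl(1+c^{-1}\log(n/c)\bigr).$$
Thus $\mathcal E$ has conditional probability at least $1/2$ at the start of every later trial. By Lévy's law it has probability one.

Now let the state be arbitrary, and let $\mathcal S$ be the span of all minimal nonzero invariant subspaces. Consider a trial in a slot $s\ge d$ that starts in state $\rho$. The averaged state at the start of its hold dominates $\mathcal X(\rho)$, and the controller retains nothing from the exploration. By the previous paragraph and (2), the conditional probability of $\mathcal E$ is at least $\operatorname{Tr}(\Pi_{\mathcal S}\mathcal X(\rho))$.

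This trace is positive, because $\operatorname{supp}\mathcal X(\rho)$ contains a minimal nonzero invariant subspace. By compactness it is bounded below uniformly in $\rho$. If all holds end, there are infinitely many such trials, so Lévy's law gives $\mathbb P(\mathcal E)=1$. ∎

The hypotheses of Theorem 4 are the following.

**Definition 2.** A *lifetime function* is a lower semicontinuous $\tau:U\to[1,\infty]$ for which there are functions $f,g$, real-analytic near $U$, such that

- the sets $\{\tau=\infty\}$ and $\{u\in U:g(u)=0\}$ are equal and nonempty;
- elsewhere on $U$, $g>0$ and $\tau=f/g$.

A *$\gamma$-oracle* for $\tau$ answers each query $u$ with a random $Y\in[1,\infty]$ such that, conditionally on the past,
$$\mathbb E[Y]\le\tau(u),\qquad \mathbb P\bigl(Y\ge\gamma\tau(u)\bigr)\ge\gamma. \tag{5}$$

**Lemma 2.** *Under the assumptions of Theorem 2, let $\mathcal N$ be a minimal nonzero invariant subspace. Then*
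$$\tau(u)=\sum_{k\ge0}\operatorname{Tr}\Phi_u^k(\Pi_{\mathcal N})$$
*is a lifetime function. There is $\gamma>0$ such that (5) holds for every trial in a slot $s\ge d$ that starts from a state on $\mathcal N$.*

*Proof.* The terms are continuous and nonnegative, so $\tau$ is lower semicontinuous. It takes the value $\infty$ by Theorem 1. Regard $\Phi_u$ as a real linear map on the Hermitian operators on $\mathcal N$, and set
$$g(u)=\det(\mathrm{id}-\Phi_u),\qquad f(u)=\operatorname{Tr}\bigl[\operatorname{adj}(\mathrm{id}-\Phi_u)(\Pi_{\mathcal N})\bigr].$$
If $\tau(u)<\infty$, then $\Phi_u^k\to0$ by positivity. Hence $g(u)>0$ and $\tau(u)=f(u)/g(u)$.

If $\tau(u)=\infty$, then
$$\operatorname{Tr}\Phi_u^k(\Pi_{\mathcal N})\ge1\quad\text{for all }k. \tag{6}$$
Otherwise $\Phi_u^k(\Pi_{\mathcal N})\le\lambda\Pi_{\mathcal N}$ for some $k$ and some $\lambda<1$, and the series would converge. By (6), the Cesàro averages of $\Phi_u^k(\Pi_{\mathcal N})$ have a nonzero limit point. It is fixed by $\Phi_u$, so $g(u)=0$.

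By minimality and compactness, $\mathcal X(\rho)\ge\gamma_0\Pi_{\mathcal N}$ for all states $\rho$ on $\mathcal N$, with some $\gamma_0>0$. The averaged state $\sigma$ at the start of the hold thus satisfies $\gamma_0\Pi_{\mathcal N}\le\sigma\le\Pi_{\mathcal N}$. Also $\mathbb P(Y>k)=\operatorname{Tr}\Phi_u^k(\sigma)$.

If $\tau(u)=\infty$, then (6) gives $\mathbb P(Y=\infty)\ge\gamma_0$. Otherwise $\gamma_0\tau(u)\le\mathbb EY\le\tau(u)$ and
$$\mathbb EY^2\le2\sum_{j,k\ge0}\operatorname{Tr}\Phi_u^{j+k}(\sigma)\le2\tau(u)\,\mathbb EY .$$
The Paley–Zygmund inequality gives $\mathbb P(Y\ge\gamma_0\tau(u)/2)\ge\gamma_0/8$. Take $\gamma=\gamma_0/8$. ∎

### C. Main Result 2. Optimality of the Rate and of the Timing Condition

**Theorem 3.** *Fix $p\ge1$ and $\nu$ as in Sec. II-A. In each case below there is a probability distribution on steerable, purely Hamiltonian decision makers of one dimension, with a common initial state, such that every controller satisfies the stated bound almost surely on almost every decision maker.*

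1. *For any $\nu$, in dimension two: $\limsup M_n/\log n>0$.*
2. *For resonant $\nu$: $\limsup M_n/(\log n)^{p+1}>0$.*

*Proof.* See the Appendix. ∎

**Corollary 1.** *Fix $p$ and $\nu$ as in Sec. II-A. There is a controller with $M_n=O(\log n)$ almost surely for all steerable decision makers and initial states if and only if $\nu$ is nonresonant.*

*Remark.* The class of steerable decision makers depends on $\nu$. Resonant timing admits decision makers that can be held at the target only by messages that range densely over $U$. The machine must then learn a whole function rather than one point.

## IV. Stochastic Lyapunov Search for Degenerate Zeros

This section does not use the quantum model. It contains two theorems.

- Theorem 4 is the search result used in Sec. III.
- Theorem 5 is the property of the Lyapunov function on which the search relies.

**Theorem 4.** *There is a countable family of routines, depending only on $p$, with the following property. For every lifetime function $\tau$ and every $\gamma\in(0,1)$, there are a routine in the family and $c\in(0,1]$ such that, for every $\gamma$-oracle,*
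$$\mathbb P\Bigl(\max_{k\le j}Y_k\ge ce^{cj}\ \text{ for all }j\ge1\Bigr)\ge\tfrac12 .$$

We use three published facts.

**(F1)** Sets defined by first-order formulas in real polynomial inequalities are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $t>0$ has a convergent Puiseux expansion for small $t$ [19].

**(F2)** For a semialgebraic family of nonempty compact subsets of a cube, there is $\kappa$ such that every Hausdorff limit of its members is a union of at most $\kappa$ cells. Each cell is the image of some $\mathbb R^k$ under a real-analytic map. This combines the theorem that such limits form a semialgebraic family [20] with analytic cell decomposition [19].

**(F3)** Suppose a real-analytic $g$ vanishes at $u^*$. Then either a nonconstant continuous arc of zeros starts at $u^*$, or $|g(u)|\ge c|u-u^*|^D$ near $u^*$ for some integer $D\ge1$. These are the curve selection lemma and the Łojasiewicz inequality [21].

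### A. Balanced Tuples and the Lyapunov Function

Fix a compact box $B$ of positive dimension and a degree $D\ge1$. Let $\phi(x)\in\mathbb R^N$ be the column of all monomials of degree at most $D$ in the free coordinates of $B$. We identify a polynomial $\ell$ with its row of coefficients, so that $\ell(x)=\ell\phi(x)$.

Apply (F2) to the nonempty sets $M\phi(B)\cap[-1,1]^N$, where $M$ ranges over real $N\times N$ matrices. With the resulting $\kappa$, put
$$L=(\kappa+4)N,\qquad \Lambda=2L^{N^2}.$$
An $N\times L$ matrix is *balanced* if its $N\times N$ minors are nonzero and the ratio of any two has modulus less than $\Lambda$. A tuple $X=(x_1,\dots,x_L)\in B^L$ is balanced if $[\phi(x_1)\cdots\phi(x_L)]$ is balanced. For such $X$, let $\Delta(X)$ be the largest modulus of these minors, and define the norm
$$\|\ell\|_X=\max_j|\ell(x_j)|.$$
Two balanced tuples are *$R$-close* if their norms agree within a factor $R$.

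Given nonzero polynomials $f_0,g_0$ of degree at most $D$ and a positive integer $\beta$, our Lyapunov function is
$$V(X)=\Delta(X)\,r(X)^\beta,\qquad r(X)=\frac{\|f_0\|_X}{\|g_0\|_X}.$$
The search will increase $V$. The factor $r^\beta$ rewards long lifetimes, and $\Delta$ penalizes a premature collapse of the tuple.

**Lemma 3.** *If $F_1,\dots,F_N$ are linearly independent real-analytic functions on $\mathbb R^k$, there are points $z_1,\dots,z_L$ such that $[F_i(z_j)]$ is balanced.*

*Proof.* Choose $N$ points at which the evaluation matrix is invertible, and a polynomial curve $z(t)$ through them. The functions $F_i\circ z$ are independent and analytic, so their Wronskian is nonzero at some $t_1$. Take $z_j=z(t_1+j\epsilon)$. By Taylor's formula, the minor on columns $j_1<\dots<j_N$ is
$$\epsilon^{N(N-1)/2}\Bigl(c_0\prod_{i<i'}(j_{i'}-j_i)+o(1)\Bigr),$$
where $c_0\ne0$ does not depend on the columns. The product lies between $1$ and $L^{N^2}$, so small $\epsilon>0$ works. ∎

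**Lemma 4.** *Let $X$ be balanced and $R\ge2$.*

1. *For each $\ell\neq0$, fewer than $N$ indices $j$ have $|\ell(x_j)|<\|\ell\|_X/(N\Lambda)$.*
2. *The values of $V$ at $R$-close tuples agree within the factor $C_R=N!\,R^{N+2\beta}$.*
3. *There is a list of at most $k_R$ balanced tuples, each $R$-close to $X$, such that every balanced tuple $R$-close to $X$ is $2$-close to a member of the list. The number $k_R$ does not depend on $X$, and the list does not depend on $f_0$ or $g_0$.*

*Proof.* By Cramer's rule, every $\phi(x_j)$ is a combination of any $N$ of these vectors, with coefficients of modulus at most $\Lambda$. This gives part 1.

Choose $N$ points of $X$ with the largest minor, and let $\ell_1,\dots,\ell_N$ be their Lagrange polynomials. Cramer's rule gives $\|\ell_i\|_X=1$. If $X'$ is $R$-close to $X$, the matrix $[\ell_i(x'_j)]$ therefore has entries in $[-R,R]$. Its largest minor has modulus $\Delta(X')/\Delta(X)$, which is thus at most $N!\,R^N$. Also $r(X')\le R^2r(X)$. Part 2 follows by symmetry.

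For $\ell=\sum c_i\ell_i$ we have $\|\ell\|_{X'}\ge\max_i|c_i|/R$. So two such tuples are $2$-close whenever their matrices differ entrywise by at most $1/(NR)$. Divide $[-R,R]^{N\times L}$ into cubes of at most this side length, and choose one tuple for each cube that is attained. This gives part 3. ∎

### B. The Lyapunov Function Can Always Be Increased

**Theorem 5.** *For every $Q>1$ there is $R\ge2$ such that each balanced $X$ with $V(X)\ge R$ is $R$-close to a balanced $X'$ with $V(X')\ge Q\,V(X)$.*

The proof follows a curve of counterexamples. If the tuple moves slowly relative to its own norm, we advance along the curve. If it moves quickly, we stretch the tuple along the motion, which enlarges $\Delta$.

*Proof.* Suppose there is a counterexample for every $R$. By (F1), after replacing the parameter by a power, there is a semialgebraic curve $X(t)$, analytic at $t=0$, such that $X(t)$ is a counterexample for $R(t)$ and $R(t)\to\infty$ as $t\downarrow0$. Since $V(X(t))\to\infty$, we have $V(X(t))\sim ct^{-q}$ with $q>0$.

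To reach a contradiction, it suffices to find balanced tuples $X'(t)$ that are $R$-close to $X(t)$ for a fixed $R$ and satisfy $V(X'(t))\ge QV(X(t))$ for small $t$.

For small $t$, the largest minor is attained on a fixed set of $N$ columns. Let $G(t)$ be the matrix of these columns. Then $G(t)^{-1}\phi(x_j(t))\in[-1,1]^N$ for all $j$, so
$$|\ell G(t)|_\infty\le\|\ell\|_{X(t)}\le|\ell G(t)|_1. \tag{7}$$
The matrix $A_1(t)=G(t)^{-1}\dot G(t)$ is meromorphic at $0$.

*Case 1: $A_1(t)=O(1/t)$.* For fixed $\lambda\in(0,1)$, Gronwall's inequality bounds $G(t)^{-1}G(\lambda t)$ and its inverse uniformly in $t$. By (7), $X(\lambda t)$ is $R$-close to $X(t)$ for a fixed $R$. The ratio of their values of $V$ tends to $\lambda^{-q}$, which exceeds $Q$ for small $\lambda$.

*Case 2: $A_1(t)=t^{-\mu}(A+O(t))$ with $\mu\ge2$ and $A\ne0$.* We proceed in four steps.

*(i) $A$ is nilpotent.* The matrices $A_k=G^{-1}G^{(k)}$ satisfy $A_{k+1}=A_1A_k+\dot A_k$. Since $\mu\ge2$, induction gives $A_k=t^{-k\mu}(A^k+O(t))$. But $G$ is analytic at $0$, so the pole order of $A_k$ is at most that of $G^{-1}$. Hence $A^k=0$ for large $k$.

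*(ii) The motion has a limiting flow.* As a function of $s$, the matrix $M(s)=G(t)^{-1}G(t+st^\mu)$ solves $dM/ds=M\,t^\mu A_1(t+st^\mu)$ with $M(0)=I$. The coefficient tends to $A$ uniformly for bounded $s$. Therefore
$$G(t)^{-1}G(t+st^\mu)\longrightarrow e^{sA}\qquad(s\in\mathbb R). \tag{8}$$
Let $\bar f$ and $\bar g$ be the leading nonzero Taylor coefficients of the row vectors $f_0G(t)$ and $g_0G(t)$. Since $(t+st^\mu)/t\to1$, (8) gives
$$\bar fe^{sA}=\bar f,\qquad \bar ge^{sA}=\bar g. \tag{9}$$

*(iii) One cell of the limit set spans $\mathbb R^N$.* Put $E_t=G(t)^{-1}\phi(B)\cap[-1,1]^N$. The functions $y\mapsto\operatorname{dist}(y,E_t)$ are $1$-Lipschitz, and by (F1) they converge pointwise. So $E_t$ has a Hausdorff limit $E$.

The $L$ vectors $v_j=\lim G(t)^{-1}\phi(x_j(t))$ lie in $E$. Their minors have modulus at least $1/\Lambda$, so any $N$ of them are independent. By (F2) and $L>\kappa N$, some cell $\mathcal C\subseteq E$ contains $N$ of them. Hence $\mathcal C$ spans $\mathbb R^N$.

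Each $y\in E$ equals $\lim G(t)^{-1}\phi(z(t))$ for some $z(t)\in B$. By (8),
$$G(t)^{-1}\phi\bigl(z(t+st^\mu)\bigr)\longrightarrow e^{sA}y. \tag{10}$$

*(iv) Stretching the tuple.* Choose a basis $\ell_1,\dots,\ell_N$ of row vectors adapted to the increasing subspaces $\{\ell:\ell A^k=0\}$. Let $n_i$ be the largest $k$ with $\ell_iA^k\ne0$, and put $\bar n=\sum_in_i$. Since $A\ne0$, we have $\bar n\ge1$.

For each $k$, the vectors $\ell_iA^k$ with $n_i=k$ are independent. As $\mathcal C$ spans $\mathbb R^N$, the functions
$$F_i(s,y)=\frac{s^{n_i}}{n_i!}\,\ell_iA^{n_i}y$$
are independent on $\mathbb R\times\mathcal C$. Apply Lemma 3 through the analytic parametrization of $\mathcal C$. It gives points $(s_j,y_j)$, $j\le L$, for which $[F_i(s_j,y_j)]$ is balanced.

Put $w_j=e^{\lambda s_jA}y_j$. As $\lambda\to\infty$, we have $\lambda^{-n_i}\ell_iw_j\to F_i(s_j,y_j)$. So for large $\lambda$ the matrix $[w_1\cdots w_L]$ is balanced, and the largest modulus $\Delta_\lambda$ of its minors is at least $c\lambda^{\bar n}$. By (9), $\bar fw_j=\bar fy_j$ and $\bar gw_j=\bar gy_j$. Neither list of values is identically zero, because the $w_j$ span $\mathbb R^N$.

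Fix a large $\lambda$. By (10) there are $x'_j(t)\in B$ with $G(t)^{-1}\phi(x'_j(t))\to w_j$. For small $t$ the tuple $X'(t)$ is balanced, and by (7) it is $R$-close to $X(t)$ for a fixed $R$. Finally,
$$\frac{V(X'(t))}{V(X(t))}\longrightarrow\Delta_\lambda\left(\frac{\max_j|\bar fy_j|}{\max_j|\bar gy_j|}\cdot\frac{\max_j|\bar gv_j|}{\max_j|\bar fv_j|}\right)^{\beta}.$$
The bracket is positive and does not depend on $\lambda$. The limit therefore exceeds $Q$ if $\lambda$ is large enough. ∎

### C. Proof of Theorem 4

*Step 1: Reduction to polynomials.* Among the zeros of $g$ in $U$, choose $u^*$ with the largest number of rational coordinates.

If all its coordinates are rational, use the routine that always queries $u^*$. Each answer is infinite with conditional probability at least $\gamma$, so the claim holds for small $c$.

Otherwise, freeze the rational coordinates. The remaining coordinates of $u^*$ lie in $(-1,1)$. Within this slice no nonconstant arc of zeros starts at $u^*$, since one more coordinate would become rational along it. By (F3), $g(u)\ge c|u-u^*|^D$ near $u^*$ on the slice. Also $f\ge g$.

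Let $f_0,g_0$ be the Taylor polynomials of degree $D$ of $f,g$ at $u^*$ on the slice. Their errors are at most $g/2$ on a small box $B$ in the slice, which we choose with rational corners and with $u^*$ in its relative interior. Hence $g_0(u^*)=0$, and on $B\setminus\{u^*\}$,
$$f_0,g_0>0,\qquad \tau/3\le f_0/g_0\le3\tau. \tag{11}$$

*Step 2: Choice of $\beta$.* Lemma 3, applied to the monomials, gives a tuple $X^\circ$ with a balanced matrix. For small $t$, the tuple $u^*+tX^\circ$ lies in $B^L$. It is balanced, because all its minors are those of $X^\circ$ multiplied by the same power of $t$.

Lower semicontinuity gives $\tau(u)\to\infty$ as $u\to u^*$. By (11), $r(u^*+tX^\circ)\to\infty$, and by (F1) it grows like a negative power of $t$. So we can fix $\beta$ for which $V$ is unbounded. Balance is an open condition and $V$ is continuous, so $V$ is also unbounded on rational balanced tuples.

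*Step 3: Estimation of $V$.* Choose $k_0$ with $(1-\gamma)^{k_0}\le1/8$. For $x\ne u^*$ in $B$, (5) and Markov's inequality show that the maximum of $k_0$ answers at $x$ lies in $[\gamma\tau(x),8k_0\tau(x)]$ with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, the median of $k_1$ such maxima lies in this interval except with probability $e^{-k_1/8}$. We always take the lower median, so that it is one of the observed values.

For balanced $X$, compute this estimate at each of the $L$ points, and let $\hat r(X)$ be the median of the results. By Lemma 4(1) and (11), all but fewer than $2N<L/2$ of the points have $\tau(x_j)$ within a factor $3N\Lambda$ of $r(X)$. Hence $\hat r(X)$ is within the factor
$$C_*=3N\Lambda\max(1/\gamma,8k_0)$$
of $r(X)$, except with conditional probability $Le^{-k_1/8}$. Note that $C_*$ does not depend on $k_1$.

*Step 4: The routine.* Its parameters are $B$, integers $D,\beta,R,k_0,k_1$, and a rational balanced tuple $X_0$. In stage $j\ge1$ it computes $\Delta\hat r^{\beta}$ for each member of the list that Lemma 4(3) assigns to $X_{j-1}$. It takes $X_j$ to be the first maximizer. These routines, together with those that always query one rational point, form a countable family that depends only on $p$.

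*Step 5: Drift.* Apply Theorem 5 with $Q=e\,C_*^{2\beta}\,N!\,2^{N+2\beta}$, and round the resulting $R$ up to an integer. Choose $X_0$ with $V(X_0)\ge R$. Call a stage *clean* if all its estimates $\hat r$ are accurate within the factor $C_*$.

If stage $j$ is clean and $V(X_{j-1})\ge R$, then Theorem 5 and Lemma 4 give $V(X_j)\ge eV(X_{j-1})$. In every stage, $V(X_j)\ge V(X_{j-1})/C_R$.

A stage is unclean with conditional probability at most $\epsilon=k_RLe^{-k_1/8}$. Put $\eta=1/(2+2\log C_R)$. The probability that more than $\eta j$ of the first $j$ stages are unclean is at most $2^j\epsilon^{\eta j}$. Choose $k_1$ so large that these bounds sum to at most $1/2$ over $j\ge1$. Outside these events, induction on $j$ gives
$$\log\frac{V(X_j)}{V(X_0)}\ge(1-\eta)j-\eta j\log C_R=\frac j2,$$
and in particular $V(X_j)\ge R$ throughout.

Since $\eta\le1/2$, some stage $i\in[j/2,j]$ is clean. In that stage $\hat r(X_i)$ is one of the answers. As $\Delta$ is bounded on $B^L$,
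$$\hat r(X_i)\ge cV(X_i)^{1/\beta}\ge ce^{j/(4\beta)}.$$
Each stage uses a bounded number of queries, and all answers are at least $1$. The theorem follows after decreasing $c$. ∎

## V. Conclusion and Extensions

For analytic Lindbladian decision makers under nonresonant i.i.d. timing, ignorance of the model costs order $\log n$ wrong decisions in the worst case. One controller attains this order whenever steering is possible. Under resonant timing, including a fixed schedule, the worst-case cost is strictly larger.

The constants come from compactness and semialgebraic geometry and are not explicit, so the controller is not yet a practical design. We have not determined the exact order under resonant timing. Observed intervals and targets made up of several actions also remain open, because the proof of Theorem 1 uses both the averaging over intervals and the single target projector.

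## Appendix. Proof of Theorem 3

### A. A Common Lower Bound

Let a family of decision makers with a fixed initial state be indexed by $\theta=(\theta_i)$, whose coordinates are independent and uniform on compact intervals. A coordinate is *active at $n$* if its interval has length at least $n^{-1/2}$. Suppose the number $m_n$ of active coordinates is finite, and at least $c(\log n)^q$ for large $n$, where $q\ge0$.

Let $e_k(\theta)$ be uniformly bounded continuous functions of $\theta$, $u_{k-1}$ and $u_k$. Put $W_n(\theta)=\sum_{n<k\le2n}e_k(\theta)^2$.

**Lemma 5.** *Suppose the following hold with uniform constants.*

*(a) Given the messages and earlier decisions, $a_k$ has probabilities $\|P_a\xi_k(\theta)\|^2$. Here $\xi_k$ is a unit vector, continuously differentiable in each $\theta_i$, with $\|\partial_{\theta_i}\xi_k\|\le C$.*

*(b) After two consecutive hits, round $k$ is a miss with conditional probability at least $c\,e_k(\theta)^2$.*

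*(c) For large $n$, all messages and all $\eta\in(0,1]$: if $\theta,\theta'$ differ only in active coordinates and $W_n(\theta),W_n(\theta')\le\eta m_n$, then $|\theta-\theta'|^2\le C\eta m_n/n$.*

*Then every controller has $\limsup M_n/(\log n)^{q+1}>0$ almost surely, for almost every $\theta$.*

*Proof.* Fix the private randomness and all coordinates except one active $\theta_i$, whose interval has length $\lambda$. Let $\mathbb P_\theta(h)$ be the probability of a decision sequence $h$ of length $2n$.

By (a), each round has conditional Fisher information at most $4C^2$, and a probability that vanishes has zero derivative. Fisher information adds over rounds, so Cauchy–Schwarz gives $\sum_h|\partial_{\theta_i}\mathbb P_\theta(h)|\le C\sqrt n$. Hence
$$\sum_h\sup_{\theta_i}\mathbb P_\theta(h)\le1+C\lambda\sqrt n .$$
Averaging over $\theta_i$, every estimator $\hat\theta_i(h)$ satisfies
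$$\mathbb P\bigl(|\hat\theta_i-\theta_i|\le x\bigr)\le\frac{2x}{\lambda}\bigl(1+C\lambda\sqrt n\bigr)\le Cx\sqrt n. \tag{12}$$

Now reveal the inactive coordinates. Let $\hat\theta$ be the lexicographically first parameter that agrees with them and has $W_n(\hat\theta)\le\eta m_n$, or a fixed value if there is none. If $W_n(\theta)\le\eta m_n$, then (c) shows that at least half the active coordinates are estimated within $C\sqrt{\eta/n}$. By (12) and Markov's inequality, under the joint law of $\theta$ and the trajectory,
$$\mathbb P\bigl(W_n(\theta)\le\eta m_n\bigr)\le C\sqrt\eta .$$

Apply this with $n=2^j$ for $J<j\le2J$. With probability at least $1-C\sqrt\eta$, at least half of these blocks have $W_n>\eta m_n$. In that case $\sum_{k\le2^{2J+1}}e_k^2\ge c\eta J^{q+1}$. By the reverse Fatou lemma, this holds for infinitely many $J$ with probability at least $1-C\sqrt\eta$. Letting $\eta\downarrow0$ gives
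$$\limsup_n\ (\log n)^{-q-1}\sum_{k\le n}e_k^2>0\qquad\text{almost surely.}$$

Let $\pi_k$ be the conditional probability of a miss in round $k$, given $\theta$ and the past. At most $2M_n+2$ of the first $n$ rounds are not preceded by two hits. So (b) gives $\sum_{k\le n}e_k^2\le C(\sum_{k\le n}\pi_k+M_n+1)$. Lévy's conditional Borel–Cantelli lemma gives $\sum_{k\le n}\pi_k=O(M_n+1)$ almost surely. Fubini's theorem completes the proof. ∎

### B. Proof of Part 1

Take $d=2$, with one action for each basis vector, and start in the target state. Let $H_u=\epsilon(u^{(1)}-\theta)\sigma_x$, where $u^{(1)}$ is the first coordinate of $u$, $\sigma_x$ exchanges the basis vectors, and $\theta$ is uniform on $[-1,1]$.

The action changes with probability $\int\sin^2(\epsilon(u^{(1)}-\theta)t)\,d\nu(t)$. For small fixed $\epsilon$, this is at least $c(u^{(1)}-\theta)^2$. An informed controller repeats a message with $u^{(1)}\neq\theta$ until the first hit, and then holds $u^{(1)}=\theta$. So the model is steerable.

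Put $e_k=u_k^{(1)}-\theta$. Condition (a) holds with $\xi_k$ the function $t\mapsto e^{-itH_{u_k}}|a_{k-1}\rangle$ in $L^2(\nu;\mathbb C^2)$, since $\nu$ has a second moment. Condition (b) was just checked. Condition (c) follows from $n|\theta-\theta'|^2\le2W_n(\theta)+2W_n(\theta')$. Apply Lemma 5 with $q=0$. ∎

### C. Proof of Part 2

We construct a decision maker whose perceived messages must follow an irrational rotation of the torus $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$. The way it perceives messages is unknown to the machine.

*1) A Hamiltonian insensitive to the interval.* Let $\operatorname{supp}\nu\subseteq t_0+b\mathbb Z$ be as in Definition 1, and put $\zeta=e^{2\pi it_0/b}$. Then $\zeta^2\ne1$.

There is a finitely supported probability measure on the powers of $\zeta$ under which $z$ and $z^2$ have mean zero. If $\zeta$ has finite order, take the uniform measure. Otherwise the powers are dense in the circle, and we use that the origin is interior to the convex hull of the curve $(z,z^2)$, $|z|=1$.

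Let $Z_0$ be multiplication by $z$ on the $L^2$ space of this measure. The constant function $v=1$ is cyclic, and $v,Z_0v,Z_0^2v$ are orthonormal. Assign the energy $-2\pi j/b$ to the point $\zeta^j$, choosing one $j$ for each point. This gives a Hamiltonian $h_0$ with $e^{-ith_0}=Z_0$ for all $t\in\operatorname{supp}\nu$.

*2) The target space.* Choose $\alpha\in\mathbb R^p$ with $\alpha_1\in(2\pi/3,\pi)$ and
$$|e^{i\omega\cdot\alpha}-1|\ge c|\omega|_1^{-p-1}\qquad(\omega\in\mathbb Z^p\setminus\{0\}). \tag{13}$$
Almost every $\alpha$ satisfies (13).

Let $\mathcal K$ have the orthonormal basis $|\omega\rangle$, $\omega\in\{0,1,2\}\times\{0,1\}^{p-1}$, and put $R_y|\omega\rangle=e^{i\omega\cdot y}|\omega\rangle$. Let $\chi$ be the unit vector with positive entries whose squares are proportional to $1,-2\cos\alpha_1,1$ according as $\omega_1=0,1,2$. The vectors $R_y\chi$ span $\mathcal K$, and
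$$\langle\chi|R_\alpha\chi\rangle=0,\qquad 1-|\langle\chi|R_y\chi\rangle|^2=\sum_{\omega,\omega'}\chi_\omega^2\chi_{\omega'}^2\bigl(1-\cos((\omega-\omega')\cdot y)\bigr)\ge c\operatorname{dist}(y,0)^2. \tag{14}$$

Take the direct sum of $\dim\mathcal K-1$ copies of the space from step 1, with Hamiltonian $h=\bigoplus h_0$ and unitary $Z=\bigoplus Z_0$. Embed $\mathcal K$ in it as follows. Identify $\chi$ and $R_\alpha\chi$ with $v$ and $Z_0v$ in the first copy. Identify the remaining vectors of an orthonormal basis of $\mathcal K$ with the vectors $v$ of the other copies.

Let $P=\Pi_{\mathcal K}$, and let each vector of an orthonormal basis of $\mathcal K^\perp$ be a separate nontarget action. Start in one of these vectors. Extend $R_y$ by the identity on $\mathcal K^\perp$. Over any possible interval, the Hamiltonian $R_yhR_y^\dagger$ produces the unitary $Z_y=R_yZR_y^\dagger$, and
$$PZ_yP=|R_{y+\alpha}\chi\rangle\langle R_y\chi|. \tag{15}$$

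*3) The unknown perception.* Let $\Omega$ be the set of $\omega\in\mathbb Z^p$ with positive entries and $|e^{i\omega\cdot\alpha}-1|\ge1$. Write $\mathbf e$ for the first coordinate vector. By the choice of $\alpha_1$, for each $\omega$ with positive entries at least one of $\omega$ and $\omega+\mathbf e$ lies in $\Omega$. Put
$$S_\theta(y)=\sum_{\omega\in\Omega}\theta_\omega\sin(\omega\cdot y),$$
where $\theta_\omega$ is uniform on $[-\epsilon e^{-|\omega|_1},\epsilon e^{-|\omega|_1}]$. Choose $\epsilon$ so that always $\sum_\omega\omega_1|\theta_\omega|\le1/10$. Then $m_n$ has exact order $(\log n)^p$, and for large $n$ the active frequencies satisfy $|\omega|_1\le\log n$.

The map $y\mapsto y+S_\theta(y)\mathbf e$ is an analytic diffeomorphism of $\mathbb T^p$. Define the perceived message $y=y_\theta(u)$ by $y+S_\theta(y)\mathbf e=\pi u$, and set $H_u=R_yhR_y^\dagger$. This is analytic in $u$, every $y$ is attained, and $|\partial y/\partial\theta_\omega|\le10/9$.

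*4) Steerability.* A nonzero invariant subspace $\mathcal N$ is preserved by all $P_aZ_y$. It is therefore preserved by $Z_y$, by $Z_y^{-1}$ and by each $P_a$. It is not orthogonal to $\mathcal K$, because the spaces $Z^j\mathcal K$ span the whole space. So it contains a nonzero vector of $\mathcal K$. By (15), it then contains some $R_y\chi$, and this vector is safe for the perceived messages $y,y+\alpha,y+2\alpha,\dots$. Lemma 1 applies.

*5) Conditions (a) and (b).* Put $y_k=y_\theta(u_k)$ and $e_k=\operatorname{dist}(y_k-y_{k-1},\alpha)$. Up to phase, the state before round $k$ is $R_{y_{k-1}}\xi$, where $\xi$ depends only on the earlier decisions:

- after a miss, and at the start, $\xi$ is a basis vector of $\mathcal K^\perp$;
- after a hit from such a basis vector $w$, it is $PZw/\|PZw\|$;
- after two hits, it is $R_\alpha\chi$, by (15).

Thus (a) holds with $\xi_k=Z_{y_k}R_{y_{k-1}}\xi$. Condition (b) follows from (14) and (15).

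*6) Condition (c).* Take $\theta,\theta'$ as in (c), and put $\delta=S_\theta-S_{\theta'}$. In $L^2$ of the normalized Haar measure, the definition of $\Omega$ gives
$$\|\delta\|=|\theta-\theta'|/\sqrt2,\qquad \|\delta(\cdot+\alpha)-\delta\|\ge\|\delta\|.$$
We have $y_{\theta'}(u_k)=y_k+z_k\mathbf e$, where $z_k+S_{\theta'}(y_k+z_k\mathbf e)-S_{\theta'}(y_k)=\delta(y_k)$. Hence $|z_k|<1$, and
$$|z_k-\delta(y_k)|\le|\delta(y_k)|/9,\qquad |z_k-z_{k-1}|\le e_k(\theta)+e_k(\theta'). \tag{16}$$

Let $l=\lfloor n^{1/4}\rfloor$. By averaging, $(n,2n]$ contains a window of $l$ consecutive rounds on which
$$\sum\bigl(e_k(\theta)^2+e_k(\theta')^2\bigr)\le4\eta m_nl/n. \tag{17}$$
On this window and the round before it, $y_k$ stays within $2\sqrt{m_n}\,n^{-1/4}$ of an exact orbit of the rotation by $\alpha$. The Lipschitz constant of $\delta$ is at most $\sqrt{m_n}\,(\log n)\,|\theta-\theta'|$. So replacing $y_k$ by this orbit changes $\delta(y_k)$ by $o(1)\|\delta\|$.

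Along the exact orbit, (13) bounds the window average of $e^{i\omega\cdot y}$ by $C(\log n)^{p+1}/l$ whenever $0<|\omega|_1\le2\log n$. Expanding the squares in Fourier modes, the root mean squares over the window therefore satisfy
$$\operatorname{rms}\delta(y_k),\ \operatorname{rms}\delta(y_{k-1})=(1+o(1))\|\delta\|,\qquad \operatorname{rms}\bigl(\delta(y_k)-\delta(y_{k-1})\bigr)\ge(1-o(1))\|\delta\|.$$
All error terms are uniform in the messages, the parameters and $\eta\le1$. By (16) and (17), for large $n$,
$$\sqrt{8\eta m_n/n}\ \ge\ \operatorname{rms}(z_k-z_{k-1})\ \ge\ \bigl(\tfrac79-o(1)\bigr)\|\delta\|\ \ge\ \tfrac12|\theta-\theta'|.$$
This is (c). Lemma 5 with $q=p$ completes the proof. ∎

## References

[1] L. Snow, S. Jain and V. Krishnamurthy, "Lyapunov based stochastic stability of a quantum decision system for human-machine interaction," arXiv preprint, May 2022.

[2] I. Martínez-Martínez and E. Sánchez-Burillo, "Quantum stochastic walks on networks for decision-making," *Scientific Reports*, vol. 6, 2016.

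[3] P. D. Kvam, J. R. Busemeyer and T. J. Pleskac, "Temporal oscillations in preference strength provide evidence for an open system model of constructed preference," *Scientific Reports*, vol. 11, 2021.

[4] H. Amini, R. A. Somaraju, I. Dotsenko, C. Sayrin, M. Mirrahimi and P. Rouchon, "Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays," *Automatica*, vol. 49, 2013.

[5] N. H. Amini, M. Bompais and C. Pellegrini, "Exponential selection and feedback stabilization of invariant subspaces of quantum trajectories," arXiv:2310.04599.

[6] L. Franceschetti and F. Ticozzi, "Quantum feedback cooling without state filtering," arXiv:2603.06370.

[7] S. Ying and M. Ying, "Reachability analysis of quantum Markov decision processes," arXiv:1406.6146.

[8] Y. Li, N. Yu and M. Ying, "Termination of nondeterministic quantum programs," arXiv:1201.0891.

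[9] D. A. Kessler, E. Barkai and K. Ziegler, "First-detection time of a quantum state under random probing," *Physical Review A*, vol. 103, 2021.

[10] J. Lumbreras, M. Terekhov and M. Tomamichel, "Learning pure quantum states (almost) without regret," arXiv preprint, 2024.

[11] "Decoherence turns logarithmic regret into square-root regret in online quantum control," arXiv:2612.36079.

[12] J. Lumbreras, R. C. Huang, Y. Hu, M. Fanizza and M. Gu, "Reinforcement learning for quantum processes with memory," arXiv:2603.25138.

[13] M. Jebalia, A. Auger and N. Hansen, "Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments," *Algorithmica*, vol. 59, 2011.

[14] D. Davis, D. Drusvyatskiy and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth," arXiv preprint, 2024.

[15] L. A. Levin, "Universal sequential search problems," *Problems of Information Transmission*, vol. 9, 1973.

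[16] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[17] A. R. Conn, K. Scheinberg and L. N. Vicente, *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[18] Y. Peterzil and C. Steinhorn, "Definable compactness and definable subgroups of o-minimal groups," *Journal of the London Mathematical Society*, vol. 59, 1999.

[19] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] J.-M. Lion and P. Speissegger, "A geometric proof of the definability of Hausdorff limits," *Selecta Mathematica*, vol. 10, 2004. The semialgebraic case is due to L. Bröcker (1992).

[21] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publications Mathématiques de l'IHÉS*, vol. 67, 1988.
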